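\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rbar}{\overline{r}}
\newcommand{\Bbar}{\overline{B}}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\Var}{Var}

\title{Open-Ended Learning Needs Ladders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
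\maketitle

\begin{abstract}
Xu, Zhu, and Van Roy call a bandit environment open-ended if the information needed to match some agent's reward, the \emph{bit-equivalent}, grows linearly in time. We determine which action sets can support this when an action is a finite set of independent components whose values add. The criterion is the presence of arbitrarily tall \emph{ladders}, or equivalently infinite Littlestone dimension. If ladder height is bounded, then under every prior the bit-equivalent grows at most logarithmically for every agent whose signal-to-noise ratio grows polynomially. In fact, a fixed list of polynomially many actions is likely to contain one as good as the agent's. If ladder height is unbounded and components can be played alone, some prior lets such an agent learn open-endedly. We also show that open-ended learning requires actions with $\Omega(T/\log T)$ components, and that this rate is tight. A special case proves the conjecture that independent arms are never open-ended.
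\end{abstract}

\section{Introduction}

What must an environment offer if an agent is to keep acquiring useful information in it? Xu, Zhu, and Van Roy \citep{XZV} recently made this question precise. They measure a reward level by the least information about the environment that suffices to attain it, and they call an environment open-ended if some agent makes this quantity grow linearly. They rule out several classical bandits and exhibit an open-ended one, the insatiable linear bandit. An action in that bandit is any finite set of independent Gaussian components, and its mean reward is their sum.

These examples do not identify the feature that separates the two kinds of environment. The usual bound through information gain cannot identify it, because an agent facing infinitely many independent components can always learn something new. Even the case of independent arms with different priors is left as a conjecture in \citep{XZV}. The difficulty is that an agent can use its observations to decide where to look next. The actions it might play at time $T$ can then be exponentially or infinitely many, and an upper bound on the bit-equivalent must match their reward with no loss at all.

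We identify the feature for bandits built from independent additive components, with arbitrary priors and an arbitrary family of feasible actions. A \emph{ladder} is a sequence of actions that accumulate a sequence of designated components one at a time. Without tall ladders, interaction is only polynomially more effective than trying the actions on a list written down in advance. With them, it can be exponentially more effective, and this is what open-ended learning demands.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove that bounded ladder height limits the average bit-equivalent to $O(\log T)$, for every prior and every agent with polynomial signal-to-noise ratio (Section~\ref{sec:upper}).
\item We prove a converse. Together these results give a dichotomy between logarithmic and at least linear growth, decided by the action set alone (Section~\ref{sec:lower}).
\item We prove, for arbitrary noise, that the average bit-equivalent is at most $\log(eT)$ times the average action size. This settles the independent-arms conjecture and shows that $T/\log T$ is the least order of action size that permits open-ended learning (Section~\ref{sec:size}).
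\end{enumerate}

\section{Problem Formulation}

Logarithms are natural unless a base is shown, and information is measured in nats. At time $t=0,1,\dots$ an agent $\pi$ uses its history to select an action $A_t\in\A$. It then observes a reward $R_{t+1}$ with conditional mean $\rbar_\theta(A_t)$. The following notions are from \citep{XZV}.

\begin{definition}[Bit-equivalent and open-endedness]
Let
\[
B_\rho=\inf_{A:\ \E[\rbar_\theta(A)]\ge\rho}\I(\theta;A),
\qquad
\Bbar_T(\pi)=\frac1T\sum_{t=0}^{T-1}B_{\E_\pi[R_{t+1}]},
\]
where $A$ ranges over random actions jointly distributed with $\theta$. An agent achieves open-ended learning if $\Bbar_T(\pi)=\Omega(T)$. An environment is open-ended if it admits such an agent.
\end{definition}

\begin{definition}[Additive bandit]
Let $\A$ be a nonempty family of finite subsets of $\N$. Elements of $\N$ are called \emph{components}. An additive bandit on $\A$ has independent integrable component values $(\theta_i)_{i\in\N}$, known offsets $(\mu_a)_{a\in\A}$, and mean rewards
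\[
\rbar_\theta(a)=\mu_a+\theta(a),\qquad \theta(a)=\sum_{i\in a}\theta_i .
\]
\end{definition}

We use the same notation $x(a)=\sum_{i\in a}x_i$ for other sequences. The $\theta_i$ need not be identically distributed. Taking $\A$ to be the singletons gives bandits with independent arms. Taking all finite sets, $\mu=0$, and $\theta_i\sim\mathcal N(-1,1)$ gives the insatiable linear bandit. So that rewards are integrable, we consider agents with $\E[|\mu_{A_t}|+\sum_{i\in A_t}|\theta_i|]<\infty$ for each $t$.

Unless stated otherwise, $R_{t+1}=\rbar_\theta(A_t)+W_{t+1}$ with independent $\mathcal N(0,\sigma^2)$ noise, $\sigma>0$, and each $\theta_i$ has finite variance. Put
\[
v_i=\Var(\theta_i)/\sigma^2,\qquad V_T=\max_{t<T}\E_\pi[v(A_t)].
\]
Thus $v(a)$ is the prior signal-to-noise ratio of action $a$. An agent is \emph{moderate} if $V_T$ is bounded by a polynomial in $T$. Every agent is moderate if the prior variances of actions are bounded. The truncated Thompson sampling agent of \citep{XZV} is moderate, with $V_T=O(T)$.

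Some results hold under \emph{arbitrary local noise}. This means that $R_{t+1}$ is any function of $A_t$, $(\theta_i)_{i\in A_t}$, and independent noise that has the prescribed mean. It includes noiseless rewards, and no variances are assumed.

\begin{definition}[Ladder]
A ladder of height $\ell$ consists of components $i_1,\dots,i_\ell$ and actions $a_1,\dots,a_\ell\in\A$ such that
\[
i_x\in a_y\iff x\le y .
\]
The \emph{height} of $\A$ is the supremum of the heights of its ladders.
\end{definition}

The actions of a ladder may contain any other components. Ladders are also known as half-graphs or thresholds. A family has finite height if and only if it has finite Littlestone dimension \citep{Shelah,Hodges,ALMM}.

\section{Environments Without Tall Ladders}
\label{sec:upper}

Our main result bounds the bit-equivalent uniformly over priors and offsets.

\begin{theorem}[Logarithmic bound]
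\label{thm:main}
For every $\ell$ there is a constant $C_\ell$ with the following property. In every additive bandit whose action set has height at most $\ell$, for all agents $\pi$ and all $T\ge1$,
\[
\Bbar_T(\pi)\le C_\ell\log\bigl(2T(1+V_T)\bigr).
\]
In particular, every moderate agent has $\Bbar_T(\pi)=O(\log T)$, and no agent with $V_T\le e^{o(T)}$ achieves open-ended learning.
\end{theorem}

The actions may be arbitrarily large, the rewards unbounded, and the information gain linear. Table~\ref{tab:summary} lists some examples.

\begin{table}[ht]
\centering
\caption{Growth of the average bit-equivalent. Upper bounds hold for every prior. The $O(\log T)$ bounds are for moderate agents and fixed $k$.}
\label{tab:summary}
\medskip
\small
\begin{tabular}{lcll}
\toprule
Action set & Height & $\Bbar_T$ & Result\\
\midrule
Independent arms & $1$ & $\le\log T+o(1)$ & Corollary~\ref{cor:arms}\\
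Sets of size at most $k$ & $\le k$ & $\le k\log(eT)$ & Theorem~\ref{thm:size}\\
Sets with pairwise overlaps of size at most $k$ & $\le k+1$ & $O(\log T)$ & Theorem~\ref{thm:main}\\
Cells of $k$ nested partitions & $\le k$ & $O(\log T)$ & Theorem~\ref{thm:main}\\
Affine subspaces of $\mathbb F_q^k$, over all $q$ & $\le k+1$ & $O(\log T)$ & Theorem~\ref{thm:main}\\
Singletons and arbitrarily tall ladders & $\infty$ & $\Omega(T)$ for some prior & Theorem~\ref{thm:converse}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A fixed list matches any agent}

Theorem~\ref{thm:main} follows from a stronger statement about realized mean rewards.

\begin{theorem}[Fixed lists]
\label{thm:list}
For every $\ell$ there is a constant $c_\ell$ with the following property. Consider an additive bandit whose action set has height at most $\ell$, an agent with $V_T<\infty$, a time $t<T$, and $\delta\in(0,1)$. There is a deterministic set $\cL\subseteq\A$ such that
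\[
|\cL|\le\left(\frac{2T(1+V_T)}{\delta}\right)^{c_\ell}
\qquad\text{and}\qquad
\P\Bigl(\max_{a\in\cL}\rbar_\theta(a)\ge\rbar_\theta(A_t)\Bigr)\ge1-\delta .
\]
\end{theorem}

The agent's own action may be very unlikely to appear on the list. The theorem asserts that something at least as good appears, with no approximation error.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $V_T<\infty$, fix $t<T$, and put $\Lambda=\log(2T(1+V_T))\ge\log2$. For $k\ge1$ let $\cL_k$ be the list for $\delta=2^{-k}$. Let $K$ be the first $k$ for which $\cL_k$ contains an action at least as good as $A_t$, and let $A'$ be such an action in $\cL_K$. Since $\P(K>k)\le2^{-k}$, we have $\E K\le2$ and hence $\mathbb H(K)\le2\log2$. Since $\rbar_\theta(A')\ge\rbar_\theta(A_t)$ almost surely,
\[
B_{\E_\pi[R_{t+1}]}\le\mathbb H(A')\le\mathbb H(K)+\E\log|\cL_K|
\le 2\log2+c_\ell(\Lambda+2\log2)\le(2+3c_\ell)\Lambda .
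\]
Average over $t$.
\end{proof}

Appendix~\ref{app:upper} proves Theorem~\ref{thm:list} by induction on the Littlestone dimension. There is a reference set $h$ such that, for each component $i$, the actions that disagree with $h$ at $i$ form a family of smaller dimension. It therefore suffices to name in advance a few components, at one of which a good action disagrees with $h$.

The agent itself may reach its disagreements through a long and unpredictable search. We replace it by many copies, each of which begins in a privately simulated environment and moves to the true one at a random time. The action at which a copy moves is independent of $\theta$, so its components can be named in advance. We show that the copies that move at the right time are almost exchangeable with the original agent. One of them is therefore likely to do at least as well.

\subsection{Other feedback, and the role of the signal-to-noise ratio}

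If actions are measured by size in place of variance, the noise model is immaterial. The next result covers the logistic reward model considered in \citep{XZV}.

\begin{theorem}[General feedback]
\label{thm:link}
Suppose the mean reward is $g(\mu_a+\theta(a))$ for a nondecreasing function $g$, under arbitrary local noise. Then Theorems~\ref{thm:main} and~\ref{thm:list} hold with $V_T$ replaced by $\max_{t<T}\E_\pi|A_t|$.
\end{theorem}

Some restriction on the actions played is necessary. A reward with an exponentially large signal-to-noise ratio can spell out the address of a good component.

\begin{proposition}
\label{prop:snr}
There is an additive bandit whose action set has height $2$ and in which an agent that is not moderate achieves open-ended learning.
\end{proposition}

\section{Tall Ladders Yield Open-Ended Environments}
\label{sec:lower}

A ladder permits binary search. In about $m$ steps, an agent can locate a component whose value has prior probability $2^{-m}$. This is enough for a converse to Theorem~\ref{thm:main}, proved in Appendix~\ref{app:lower}.

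\begin{theorem}[Converse]
\label{thm:converse}
Let $\A$ have infinite height and fix $\sigma>0$.
\begin{enumerate}
\item[(a)] For every sufficiently large $T$, there are an additive bandit on $\A$ and an agent with $V_T\le T^2/\sigma^2$ and $\Bbar_T(\pi)\ge T/20$.
\item[(b)] If $\A$ contains all singletons, there is one additive bandit on $\A$, with zero offsets, in which an agent with $V_T=O(T^2)$ achieves open-ended learning.
\end{enumerate}
\end{theorem}

Part (a) and Theorem~\ref{thm:main} give a dichotomy for every action set. The supremum of $\Bbar_T$ over additive bandits on $\A$ and agents with $V_T\le T^2/\sigma^2$ is either $O(\log T)$ or $\Omega(T)$. Part (b) gives the following characterization.

\begin{corollary}[Characterization]
\label{cor:char}
For an action set $\A$ containing all singletons, the following are equivalent.
\begin{enumerate}
\item A moderate agent achieves open-ended learning in some additive bandit on $\A$.
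\item A moderate agent has $\limsup_T\Bbar_T(\pi)/\log T=\infty$ in some additive bandit on $\A$.
\item $\A$ contains arbitrarily tall ladders, that is, it has infinite Littlestone dimension.
\end{enumerate}
\end{corollary}

The results also constrain agent design. Removing actions can only increase $B_\rho$, so Theorem~\ref{thm:main} can be applied to the family of actions that an agent plays with positive probability. Every moderate open-ended learner in an additive bandit must therefore have arbitrarily tall ladders in its own repertoire.

\section{Open-Ended Learning Requires Growing Actions}
\label{sec:size}

The top action of a ladder of height $\ell$ has at least $\ell$ components, so tall ladders require large actions. We now find how fast actions must grow. The argument is independent of Section~\ref{sec:upper} and does not assume moderation. Write $k_t=\E_\pi|A_t|$ and $\overline k_T=\frac1T\sum_{t<T}k_t$.

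\begin{theorem}[Information per component]
\label{thm:size}
In every additive bandit under arbitrary local noise, every agent with finite $k_0,k_1,\dots$ satisfies
\[
B_{\E_\pi[R_{t+1}]}\le k_t\log\frac{e(k_0+\dots+k_t)}{k_t}
\qquad\text{and}\qquad
\Bbar_T(\pi)\le\overline k_T\log(eT),
\]
where the first bound is $0$ if $k_t=0$. In particular, open-ended learning requires $\overline k_T=\Omega(T/\log T)$.
\end{theorem}

The proof, in Appendix~\ref{app:size}, considers all random actions that share the agent's action distribution and the joint law of each component's value with its inclusion. All of these earn the agent's expected reward. The least informative one has a logit form, which lets us bound its information one component at a time.

Setting $k_t=1$ and using $T!\le e\,T^{T+1/2}e^{-T}$ proves the conjecture of \citep{XZV}. Their bound of $\log T$ for i.i.d.\ arms extends to all independent arms, up to a vanishing term.

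\begin{corollary}[Independent arms]
\label{cor:arms}
In a bandit with countably many independent integrable arm means and arbitrary local noise,
\[
\Bbar_T(\pi)\le1+\frac{\log T!}{T}\le\log T+\frac{2+\log T}{2T}.
\]
No such environment is open-ended.
\end{corollary}

The required rate of growth cannot be raised.

\begin{theorem}[Tightness]
\label{thm:tight}
For every $\sigma>0$, there is an additive bandit on the family of all finite sets in which an agent with $|A_t|=O(t/\log t)$ achieves open-ended learning.
\end{theorem}

\section{Discussion}

\subsection{Related work}

\paragraph{Open-endedness.}
The closest work is \citep{XZV}, which supplies the definitions, the first open-ended example, and the conjecture settled in Corollary~\ref{cor:arms}. Our lower bounds on $B_\rho$ follow its use of the Donsker--Varadhan inequality. Earlier accounts emphasize growing complexity, stepping stones, or novelty and learnability \citep{Standish,LS,Hughes}. For additive bandits, Theorems~\ref{thm:size} and~\ref{thm:main} derive precise versions of the first two themes from the information-theoretic definition.

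\paragraph{Littlestone dimension.}
The dimension originates in online learning \citep{Littlestone}, and its connection with ladders comes from model theory \citep{Shelah,Hodges}. It also characterizes private learnability \citep{ALMM,BLM} and laws of large numbers under adversarial sampling \citep{ABDMNY}. Our reference set is the predictor of Littlestone's standard optimal algorithm, and we use the experts of \citep{BPS}. Comparing independent runs to force a drop in dimension is an idea from \citep{BLM}, where the aim is a learner that often returns the same accurate hypothesis. Here the agent is arbitrary and its realized mean reward must be matched.

\paragraph{Adaptive and fixed search.}
Running a policy on an independent copy of its environment is a standard way to bound adaptivity gaps in stochastic probing \citep{GNS,BSZ}. Those bounds lose a factor in expected value. Such a loss does not control the bit-equivalent, which can be arbitrarily steep in $\rho$. Fixed distributions over actions also underlie recent characterizations of bandit learnability \citep{HW,CFHQRX}. For general reward classes, the number of draws needed can be exponential in the number of adaptive steps. Theorem~\ref{thm:list} gives a structural condition under which a polynomial number suffices.

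\paragraph{Compressing decisions.}
The logit form of information-minimizing choice rules is classical \citep{Csiszar,MM}, as is the description of a rule by its conditional inclusion probabilities \citep{Border}. Theorem~\ref{thm:size} resembles the compression of narrow decision lists over uniform bits \citep{LWZ}. Our components have arbitrary laws, and the bound comes from the agent's limited access to them. We also use the information bound on selection bias of \citep{RZ} and a likelihood envelope in the manner of Shtarkov \citep{Shtarkov}.

\subsection{Conclusion and limitations}

For independent additive components and moderate agents, ladders separate logarithmic growth of useful information from linear growth. For all agents, linear growth requires actions of size $\Omega(T/\log T)$.

Three limitations remain. First, Corollary~\ref{cor:char} classifies action sets. It does not decide whether a given prior on a family of infinite height is open-ended, and without singletons our converse uses a prior that depends on the horizon. Second, our constant $C_\ell$ is doubly exponential in $\ell$, and we do not know its true order. Third, the proofs rely on independence of the components and do not treat general interactions among them.

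\newpage
\appendix

\section{Proofs for Section~\ref{sec:upper}}
\label{app:upper}

\subsection{Preliminaries}

We use the Donsker--Varadhan inequality in the following form. If $X$ takes countably many values, then
\begin{equation}
\label{eq:dv}
\E f(\theta,X)\le\I(\theta;X)+\log\sup_x\E e^{f(\theta,x)} .
\end{equation}

Consider a complete binary tree whose internal nodes are labelled by components. A family $\B$ \emph{shatters} it if, for each root-to-leaf path, some member of $\B$ contains the labels at which the path turns right and omits those at which it turns left. The Littlestone dimension $\Ldim(\B)$ is the supremum of the depths of shattered trees. A nonempty family has dimension $0$ exactly when it has one member. The \emph{dual} of $\A$ exchanges the roles of actions and components.

\begin{fact}[{\citep{Shelah,Hodges}; see \citep[Theorem~3]{ALMM}}]
\label{fact:ladder}
A family of Littlestone dimension at least $d$ has a ladder of height $\lfloor\log_2d\rfloor$.
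\end{fact}

\begin{fact}[\citep{BPS}, applied to the dual]
\label{fact:experts}
Suppose the dual of $\A$ has Littlestone dimension at most $d$. For each $n$ there are at most $(n+1)^d$ maps from sequences of actions to $\{0,1\}$, called experts, with the following property. For every component $i$ and all $a_1,\dots,a_n\in\A$, some expert maps $(a_1,\dots,a_s)$ to $\one\{i\in a_s\}$ for every $s\le n$.
\end{fact}

Let $\A$ have height at most $\ell$. A ladder in the dual, read backwards, is a ladder in $\A$. By Fact~\ref{fact:ladder}, both $\A$ and its dual have dimension at most $d=2^{\ell+1}$. Put $n_0=\max\{10,2^d\}$. In proving Theorem~\ref{thm:list} we rescale so that $\sigma=1$, and we absorb the means into the offsets so that $\E\theta_i=0$.

The induction needs a class of procedures that is closed under simulation.

\begin{definition}[Searcher]
An \emph{$n$-searcher} runs for $n$ rounds. In round $s$ it names an action $a_s\in\A$ with $v(a_s)\le n$. It then chooses a set $S_s\subseteq a_s$ in the Boolean algebra generated by $a_1,\dots,a_s$, and observes $Y_s=\theta(S_s)+W_s$ with fresh standard Gaussian noise. Its choices are functions of an independent random seed and its earlier observations. Its \emph{transcript} $H$ consists of the seed and $Y_1,\dots,Y_n$. Its \emph{output} is $a_n$.
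\end{definition}

By repeating its last action, an $n$-searcher is also an $n'$-searcher for every $n'\ge n$. Let $Q=a_1\cup\dots\cup a_n$ and $q_i=\P(i\in Q)$. No observation depends on $\theta_i$ until $i$ has appeared in a named action. Hence
\begin{equation}
\label{eq:fresh}
\{i\in Q\}\text{ is independent of }\theta_i,
\qquad\text{and}\qquad
\sum_iq_iv_i=\E v(Q)\le n^2 .
\end{equation}

\subsection{Sets of small variance can be resampled}

The first lemma says that a searcher knows almost nothing about a set of small variance, even a set that it picks after seeing its observations.

\begin{lemma}[Resampling]
\label{lem:resample}
Let $n\ge n_0$, and let $G$ be a finite set determined by the transcript $H$ of an $n$-searcher. Suppose $v(G)\le n^{-2d-22}$ for every transcript. Let $\theta'$ be an independent copy of $\theta$, and let $\tilde\theta$ equal $\theta'$ on $G$ and $\theta$ elsewhere. Then the laws of $(H,\theta)$ and $(H,\tilde\theta)$ are within total variation distance $1/n$.
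\end{lemma}

\begin{proof}
Condition on the seed. Given $\theta$, the observations have density
\[
f_\theta(y)=\prod_{s=1}^n\varphi\bigl(y_s-\theta(S_s)\bigr),
\]
where $\varphi$ is the standard normal density and $S_s$ depends on $y_1,\dots,y_{s-1}$.

\emph{Step 1: truncated sums.}
For $\kappa>0$ put $\theta_i^{[\kappa]}=\theta_i\one\{|\theta_i|\le\kappa\}$. Since $\theta_i$ is centered, $|\E\theta_i^{[\kappa]}|\le v_i/\kappa$. The inequality $e^u\le1+u+u^2$ on $[-1,1]$ then gives $\E e^{\pm\theta_i^{[\kappa]}/\kappa}\le e^{2v_i/\kappa^2}$. By \eqref{eq:dv}, every random finite set $D$ with $v(D)\le w$ satisfies
\begin{equation}
\label{eq:trunc}
\E|\theta^{[\kappa]}(D)|\le\kappa\bigl(\I(\theta;D)+1+2w/\kappa^2\bigr).
\end{equation}

\emph{Step 2: total information.}
Let $J_s=\I(\theta;Y_1,\dots,Y_s)$. We show by induction that $J_s\le sn$ for $s\le n$. By \eqref{eq:fresh}, $\E\sum_{i\in Q}|\theta_i|\one\{|\theta_i|>1\}\le n^2$. Together with \eqref{eq:trunc} for $\kappa=1$ and $D=S_s$, this gives
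\[
\E|Y_s|\le1+n^2+(J_{s-1}+1+2n)\le3n^2 .
\]
The differential entropy of $Y_s$ is at most $\log(2e\,\E|Y_s|)$, and that of $W_s$ is $\frac12\log(2\pi e)$. Thus $J_s-J_{s-1}\le\log(6n^2)\le n$. In particular, $J_n\le n^2$.

\emph{Step 3: an envelope for changes in one component.}
The indicator $\one\{i\in S_s\}$ is a Boolean function of $\one\{i\in a_1\},\dots,\one\{i\in a_s\}$, and this function is determined by $y_1,\dots,y_{s-1}$. Compose it with the experts of Fact~\ref{fact:experts}. We obtain at most $(n+1)^d$ sequences $e=(e_s)_{s\le n}$, where $e_s\in\{0,1\}$ is a function of $y_1,\dots,y_{s-1}$. For every $i$ and $y$, one of them satisfies $e_s=\one\{i\in S_s\}$ for all $s$.

Let $\Gamma$ be the set of multiples of $1/n$ in $[-2n^2,2n^2]$, and define
\[
F_\theta(y)=2\sum_e\sum_{x\in\Gamma}\prod_{s=1}^n\varphi\bigl(y_s-\theta(S_s)-xe_s\bigr).
\]
Each product is a probability density in $y$, so
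\[
\int F_\theta(y)\,dy\le2(n+1)^d(4n^3+1)\le n^{2d+4}.
\]
The logarithm of each product is a concave quadratic in $x$ with second derivative at least $-n$. Its maximum over $[-2n^2,2n^2]$ occurs at an endpoint or a stationary point, and so exceeds its maximum over $\Gamma$ by at most $1/(8n)<\log2$. Therefore $f_\vartheta\le F_\theta$ whenever $\vartheta$ differs from $\theta$ in one component, by at most $2n^2$.

\emph{Step 4: $G$ rarely contains a large value.}
From now on let $\kappa=n^{-8}$. A component $i$ that can belong to $G$ has $v_i\le1$, so $\P(|\theta_i|\le n^2)\ge1/2$. Fix $u$ with $|u|\le n^2$, and let $\theta^{i\gets u}$ be $\theta$ with its $i$th entry set to $u$. This sequence is independent of $\theta_i$, so Step 3 gives
\[
\E f_{\theta^{i\gets u}}(y)
\le2\,\E\bigl[\one\{|\theta_i|\le n^2\}f_{\theta^{i\gets u}}(y)\bigr]
\le2\,\E F_\theta(y).
\]
Hence $\P(i\in G\mid\theta_i=u)\le2\int\one\{i\in G(y)\}\,\E F_\theta(y)\,dy$. By Chebyshev's inequality and a union bound,
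\[
\P\bigl(\exists i\in G:\ \kappa<|\theta_i|\le n^2\bigr)
\le\frac{2}{\kappa^2}\int v(G(y))\,\E F_\theta(y)\,dy\le2n^{-2}.
\]
By \eqref{eq:fresh}, also $\P(\exists i\in Q:|\theta_i|>n^2)\le n^{-2}$. So, outside an event of probability $3n^{-2}$, we have $\theta=\theta^{[\kappa]}$ on $G\cap Q$.

\emph{Step 5: the likelihood ratio.}
By \eqref{eq:trunc}, Step 2, and $v(G)\le\kappa^2$,
\[
\E\sum_s\bigl|\theta'(G\cap S_s)-\theta^{[\kappa]}(G\cap S_s)\bigr|
\le n\bigl(\kappa+\kappa(n^2+3)\bigr)\le2n^{-5}.
\]
Put $\Delta_s=\tilde\theta(S_s)-\theta(S_s)$. Markov's inequality, Step 4, and a Gaussian tail bound show that, outside an event of probability $6n^{-2}$, both $\sum_s|\Delta_s|\le n^{-3}$ and $\max_s|W_s|\le n$. In that case
\[
\log\frac{f_{\tilde\theta}(Y)}{f_\theta(Y)}=\sum_s\Bigl(W_s\Delta_s-\tfrac12\Delta_s^2\Bigr)\ge-2n^{-2}.
\]
The triple $(Y,\theta,\theta')$ has density $f_\theta(y)$ relative to Lebesgue measure times two copies of the prior. Exchanging $\theta$ and $\theta'$ on $G(y)$ is an involution that preserves this reference measure. The exchanged triple therefore has density $f_{\tilde\theta}(y)$. The total variation distance between the two triples is
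\[
\E\bigl(1-f_{\tilde\theta}(Y)/f_\theta(Y)\bigr)_+\le8n^{-2}\le1/n .\qedhere
\]
\end{proof}

\subsection{Naming a disagreement in advance}

Write $\triangle$ for symmetric difference. For $n\ge n_0$ set
\[
K=8n(n+1),\qquad n'=(K+1)n+1,\qquad \epsilon=(n')^{-2d-25},\qquad M=8nn'/\epsilon .
\]

\begin{lemma}[Reduction]
\label{lem:step}
Let $A\in\B$ be the output of an $n$-searcher, and let $h$ be a finite set with $v(h)\le n^2$. There are outputs $A^0=A,A^1,\dots,A^K\in\B$ of $n'$-searchers run on the same $\theta$, a deterministic set $\cL_0\subseteq\B$ of at most $K$ actions, and a deterministic set $U$ of at most $M$ components, with the following property. With probability at least $1-1/(2n)$, some $j$ satisfies
\begin{equation}
\label{eq:step}
\rbar_\theta(A^j)\ge\rbar_\theta(A)
\qquad\text{and}\qquad
\bigl(A^j\in\cL_0\ \text{ or }\ (A^j\triangle h)\cap U\ne\emptyset\bigr).
\end{equation}
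\end{lemma}

\begin{proof}
\emph{Step 1: the runs.}
We execute runs $0,1,\dots,K$ of the given searcher in order, with independent seeds. Run $j$ names actions $a^j_s$, whose union is $Q^j$, and outputs $A^j=a^j_n$. Draw $s_0,\dots,s_K$ independently and uniformly from $\{1,\dots,n+1\}$, and put $P^j=\bigcup_{s<s_j}a_s^j$.

Run $0$ is the original run on $\theta^0=\theta$ and makes no use of $s_0$. For $j\ge1$, draw a private copy $\omega^j$ from the prior. Run $j$ is executed on
\[
\theta^j_i=
\begin{cases}
\omega^j_i,& i\in O^j:=P^j\cup Q^0\cup\dots\cup Q^{j-1},\\
\theta_i,&\text{otherwise.}
\end{cases}
\]
In a round $s<s_j$, the requested set lies in $P^j$, and we answer using $\omega^j$ and private noise. In a round $s\ge s_j$, the set $O^j$ is already known. We answer a request $S$ by observing $S\setminus O^j$ and adding $\omega^j(S\cap O^j)$.

The whole procedure is an $n'$-searcher. It names every $a_s^j$, observes the empty set in the private rounds, and uses its last round to output any desired $A^j$. Let $H$ be its transcript, whose seed includes all the private randomness and $s_0,\dots,s_K$.

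The \emph{record} of run $j$ consists of $s_j$, the transcript of that run, and $(\theta^j_i)_{i\in Q^j}$. The $K+1$ records are i.i.d. Indeed, reveal $\theta^j_i$ when run $j$ first names $i$. This value is either $\omega_i^j$ or a value $\theta_i$ that no run has used. In both cases it has the prior law conditionally on everything revealed before. So, given the earlier records and $s_j$, run $j$ has the law of a run on a fresh environment.

\emph{Step 2: valid runs overlap little.}
Put $D^j=A^j\triangle h$ and $\nu_i=v_i(q_i+\one\{i\in h\})$, where $q_i$ refers to the given searcher. By \eqref{eq:fresh}, $\nu(\N)\le2n^2$. Let $\tau_j$ be the first $s\le n$ with $v(D^j\cap a_s^j)>\epsilon$, or $n+1$ if there is none. Call run $j$ \emph{light} if $\nu(D^j)\le\epsilon$. Call it \emph{valid} if it is light and $s_j=\tau_j$. Both properties depend only on its record. Define
\[
G=\bigcup_{j\text{ valid}}\Bigl(D^j\cap\Bigl(h\cup P^j\cup\bigcup_{l\ne j}Q^l\Bigr)\Bigr).
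\]
For a valid run, $v(D^j\cap h)\le\epsilon$ and $v(D^j\cap P^j)\le n\epsilon$. For $l\ne j$, the conditional expectation of $v(D^j\cap Q^l)$ given its record is $\sum_{i\in D^j}v_iq_i\le\epsilon$. Hence $\E v(G)\le(K+1)(1+n+K)\epsilon\le(n')^2\epsilon$, and
\begin{equation}
\label{eq:Gsmall}
\P\bigl(v(G)>(n')^{-2d-22}\bigr)\le1/n'.
\end{equation}

\emph{Step 3: resampling makes the runs exchangeable.}
Let $\tilde\theta$ equal an independent copy $\theta'$ on $G$ and $\theta$ elsewhere. For a valid run define
\[
Z_j=\rbar_{\tilde\theta}(A^j)-\tilde\theta(h)
=\mu_{A^j}+\tilde\theta(A^j\setminus h)-\tilde\theta(h\setminus A^j).
\]
This involves only components $i\in D^j$. If $i\in G$, then $\tilde\theta_i=\theta_i'$. If $i\notin G$, then $i\notin h$, so $i\in A^j\subseteq Q^j$. Moreover $i$ then lies neither in $P^j$ nor in any other $Q^l$, so $\tilde\theta_i=\theta_i=\theta^j_i$.

Thus $G$ and the scores $Z_j$ are computed from the records and $\theta'$ by a rule that is symmetric in the runs. The $K+1$ events that a given run is valid and strictly outscores every other valid run are therefore equally likely. They are disjoint, so each has probability at most $1/(K+1)$.

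The set $G$, the outputs, and the validity of each run are determined by $H$. Apply Lemma~\ref{lem:resample} with parameter $n'$, replacing $G$ by the empty set on the event in \eqref{eq:Gsmall}. This gives
\[
\P\bigl(\text{run $0$ is valid, and }\rbar_\theta(A^0)>\rbar_\theta(A^j)\text{ for all valid }j\ge1\bigr)
\le\frac1{K+1}+\frac2{n'}\le\frac2K .
\]
The variable $s_0$ is uniform and independent of everything else in this event. Replacing ``run $0$ is valid'' by ``run $0$ is light'' therefore multiplies the probability by exactly $n+1$, and the result is at most $1/(4n)$.

So, with probability at least $1-1/(4n)$, we can select an index $j^*$ as follows. If run $0$ is not light, let $j^*=0$. Otherwise let $j^*$ be the first valid $j\ge1$ with $\rbar_\theta(A^j)\ge\rbar_\theta(A)$.

\emph{Step 4: choosing $\cL_0$ and $U$.}
Let $\zeta$ collect the seeds, the private noise, and the variables $s_j,\omega^j$ of runs $1,\dots,K$. For $j\ge1$, the action $a^j_{s_j}$ is determined by $\zeta$ if $s_j\le n$, and the output $A^j$ is determined by $\zeta$ if $s_j=n+1$. Hence
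\[
\cL_0=\{A^j:\ j\ge1,\ s_j=n+1\},
\qquad
\lambda_i=\nu_i+v_i\sum_{j\ge1:\ s_j\le n}\one\{i\in a^j_{s_j}\}
\]
depend only on $\zeta$, and $\lambda(\N)\le2n^2+Kn\le2n'$. By the definitions of light and valid, either $A^{j^*}\in\cL_0$ or $\lambda(D^{j^*})>\epsilon$.

Let $U$ consist of $M$ independent draws from $\lambda/\lambda(\N)$, with $U=\emptyset$ if $\lambda=0$. Given $(\theta,H)$, a set of $\lambda$-mass above $\epsilon$ is missed with probability at most $e^{-M\epsilon/(2n')}=e^{-4n}\le1/(4n)$. So \eqref{eq:step} holds for some $j$ with probability at least $1-1/(2n)$.

Finally, $(\zeta,U)$ is independent of $\theta$, the seed of run $0$, and the observation noise. Fix a value of $(\zeta,U)$ for which the conditional probability of success is at least the average. This makes $\cL_0$ and $U$ deterministic and leaves the law of $(\theta,A)$ unchanged.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:list}}

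Say that a list \emph{matches} $A$ if it contains an action $a$ with $\rbar_\theta(a)\ge\rbar_\theta(A)$.

\begin{lemma}
\label{lem:induction}
For $0\le k\le d$ there is a constant $b_k$, depending only on $k$ and $d$, with the following property. Let $n\ge n_0$, and suppose the output $A$ of an $n$-searcher always lies in a family $\B\subseteq\A$ with $\Ldim(\B)\le k$. Then a deterministic list of at most $n^{b_k}$ actions matches $A$ with probability at least $1-1/n$.
\end{lemma}

\begin{proof}
For $k=0$ the family has one member. Let $k\ge1$. Discard from $\B$ the actions with $v(a)>n$. We will have $b_k\ge b_{k-1}$, so we may assume $\Ldim(\B)=k$. Define
\[
h=\bigl\{i:\ \Ldim(\{a\in\B:i\in a\})=k\bigr\},
\qquad
\B_i=\{a\in\B:\ i\in a\triangle h\}.
\]
The families $\{a\in\B:i\in a\}$ and $\{a\in\B:i\notin a\}$ cannot both have dimension $k$. Otherwise, joining their trees under a root labelled $i$ would give a shattered tree of depth $k+1$. Hence every nonempty $\B_i$ has dimension at most $k-1$.

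Choose $2^k$ members of $\B$ that shatter a tree of depth $k$. If $i$ lies in none of them, then $\{a\in\B:i\notin a\}$ has dimension $k$, so $i\notin h$. Thus $h$ is finite and $v(h)\le2^kn\le n^2$.

Apply Lemma~\ref{lem:step}. For $0\le j\le K$ and $i\in U$ with $\B_i\ne\emptyset$, let $A^{j,i}$ equal $A^j$ when $A^j\in\B_i$, and a fixed member of $\B_i$ otherwise. This is the output of an $n''$-searcher, where $n''=2n(K+1)M$. By induction, a list $\cL_{j,i}$ of size at most $(n'')^{b_{k-1}}$ matches it with probability at least $1-1/n''$. With probability at least $1-1/(2n)$, all these lists succeed.

If in addition \eqref{eq:step} holds for some $j$, then $\cL_0\cup\bigcup_{j,i}\cL_{j,i}$ matches $A$. This list has size at most $K+(n'')^{b_{k-1}+1}$. Since $n''\le n^{O(d)}$, we may take $b_k=O(d)(b_{k-1}+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Put $n=\lceil n_0T(1+V_T)/\delta\rceil$. A searcher can follow the agent through $A_0,\dots,A_t$ by taking $S_s=a_s$ and adding the known offsets, and can then repeat $A_t$. If the agent proposes an action with $v(a)>n$, the searcher switches permanently to a fixed action with $v(a)\le n$. Such an action exists because $V_T<n$. By Markov's inequality the switch has probability at most $TV_T/n$.

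The list from Lemma~\ref{lem:induction} with $k=d$ therefore matches $A_t$ with probability at least $1-(1+TV_T)/n\ge1-\delta$. Its size is at most $n^{b_d}$, which has the required form.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:link}}

Set $v_i=1$ for every $i$, and redefine a searcher so that it observes all the values $(\theta_i)_{i\in S_s}$ exactly. Such a searcher can follow the agent by generating the reward noise from its seed. Statement \eqref{eq:fresh} still holds. Lemma~\ref{lem:resample} becomes trivial, because $v(G)<1$ forces $G=\emptyset$.

In Lemma~\ref{lem:step}, answer a request $S$ with the observed values on $S\setminus O^j$ and the values of $\omega^j$ on $S\cap O^j$. The rest of that proof and of Lemma~\ref{lem:induction} is unchanged, since Gaussian noise and moments of $\theta_i$ entered only through Lemma~\ref{lem:resample}. The resulting list matches $A_t$ for the score $\mu_a+\theta(a)$, and hence for any nondecreasing function of that score. The deduction of Theorem~\ref{thm:main} is also unchanged. \qed

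\subsection{Proof of Proposition~\ref{prop:snr}}

Partition the components into blocks, with block $m\ge1$ indexed by $x=1,\dots,2^m$. Let $\A$ consist of the empty set, the singletons, and the blocks. Its height is $2$. In block $m$ let $\theta_x=mx\xi_x$, with independent $\xi_x\sim\mathrm{Bernoulli}(2^{-m})$. Give $\{x\}$ the offset $m-mx$, the block the offset $-m4^m$, and the empty set the offset $0$.

The action $\{x\}$ has mean reward $m$ if $\xi_x=1$, and all other mean rewards are nonpositive. Thus $\E2^{\rbar_\theta(a)}\le2$ for every $a$, and \eqref{eq:dv} gives $B_\rho\ge(\rho-1)\log2$.

To use block $m$, play it once, subtract the offset, divide by $m$, and round to the nearest index $x$. Play $\{x\}$ once. Keep it if the reward exceeds $m/2$, and otherwise keep the empty set. With probability at least $1/e$, exactly one $\xi_x$ equals $1$, and it is then kept with probability $1-o(1)$. An index with $\xi_x=0$ is kept with probability at most $e^{-m^2/(8\sigma^2)}$ and costs at most $m2^m$. For large $m$, the kept action therefore has expected reward at least $m/4$.

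Use the blocks $m=2,4,8,\dots$ in turn, playing each kept action for $m$ rounds. The last stage completed by time $T$ has $m=\Theta(T)$, so $\Bbar_T=\Omega(T)$. By Theorem~\ref{thm:main}, this agent is not moderate. \qed

\section{Proofs for Section~\ref{sec:lower}}
\label{app:lower}

\subsection{Searching a ladder}

Let $N=2^m$. A ladder of height $N+1$ provides actions $a_0,\dots,a_N$ and components $i_1,\dots,i_N$ with $i_x\in a_y$ exactly when $x\le y$. Let $\xi_1,\dots,\xi_N$ be independent $\mathrm{Bernoulli}(1/N)$ variables, and put
\[
x^*=\min(\{x:\xi_x=1\}\cup\{N\}),\qquad \eta_m=2(m+1)e^{-m^2/(32\sigma^2)}.
\]

\begin{lemma}
\label{lem:search}
Suppose that playing $a_y$ reveals $c+m(\xi_1+\dots+\xi_y)$ plus $\mathcal N(0,\sigma^2)$ noise, where $c$ may be unknown but does not depend on $y$. In $m+1$ plays an agent can compute $\hat x\in\{1,\dots,N\}$ such that $\hat x=x^*$ on an event that depends only on the noise and has probability at least $1-\eta_m$.
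\end{lemma}

\begin{proof}
Play $a_0$ and then perform binary search. To test whether $x^*\le y$ for $y<N$, play $a_y$ and check whether the observation exceeds that of $a_0$ by more than $m/2$. All tests are correct if all $m+1$ noise terms have absolute value below $m/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}(a)}

Take $m=\lfloor T/2\rfloor-1$ and a ladder as above. Let $\theta_{i_x}=-m\xi_x$, and let all other components be $0$. Every action has variance at most $m^2$. Let $\mu_{a_y}=y/N$ for $0\le y<N$, and let all other offsets be $-1$. The best action is then $A^*=a_{x^*-1}$, and every other action is worse by at least $1/N$.

The agent subtracts offsets from its observations, negates them, and applies Lemma~\ref{lem:search}. It then plays $a_{\hat x-1}$ in the remaining rounds, of which there are at least $T/2$. Its shortfall from the best mean reward is at most $1+m\sum_x\xi_x$, so its expected shortfall is at most $(1+m)\eta_m$.

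Any random action $A$ with at least this agent's expected reward has $\P(A\ne A^*)\le N(1+m)\eta_m=o(1)$. Since $\P(x^*<N)\to1-1/e$, the event $\{A=A^*,\ x^*<N\}$ has probability at least $1/2$ for large $T$. Under the product of the laws of $\theta$ and $A$, it has probability at most $1/N$. Data processing for relative entropy gives
\[
\I(\theta;A)\ge\tfrac12\log N-\log2 .
\]
Hence $\Bbar_T\ge\frac12(m/2-1)\log2\ge T/20$ for large $T$. \qed

\subsection{Proof of Theorem~\ref{thm:converse}(b)}

Put $m_b=2^b$. For $b=1,2,\dots$ we choose a ladder of height $2^{m_b}+1$. Let $F$ be the finite union of the actions of the earlier ladders. We require that the components of ladder $b$ avoid $F$ and that all its actions have the same intersection with $F$. To arrange this, take a sufficiently tall ladder and delete the at most $|F|$ indices whose components lie in $F$. Then keep only indices whose actions have the most frequent intersection with $F$.

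On ladder $b$ let $\theta_{i_x}=m_b\xi_x-1$ for $1\le x\le2^{m_b}$, with independent $\xi_x\sim\mathrm{Bernoulli}(2^{-m_b})$. Let all other components and all offsets be $0$. For the nonzero components,
\[
\E2^{\theta_i}=\tfrac12(1-2^{-m_b}+1)\le1 .
\]
So $\E2^{\theta(a)}\le1$ for every finite set $a$, and \eqref{eq:dv} gives
\begin{equation}
\label{eq:linear}
B_\rho\ge\rho\log2 .
\end{equation}

The actions of ladder $b$ contain no component of a later ladder, and the earlier ladders contribute the same amount to each of them. Lemma~\ref{lem:search} therefore applies after adding $y$ to the reward of $a_y$. Some $\xi_x$ equals $1$ with probability at least $1-1/e$. For large $m_b$, the component $\hat\imath_b=i_{\hat x}$ that the search returns satisfies
\begin{equation}
\label{eq:found}
\E\theta_{\hat\imath_b}\ge m_b(1-1/e-\eta_{m_b})-1\ge m_b/2 .
\end{equation}

In stage $b$ the agent searches ladder $b$ for $m_b+1$ rounds and then plays $\{\hat\imath_b\}$ for $m_b$ rounds. The last stage completed by time $T$ has $m_b=\Theta(T)$. Since $B_\rho\ge0$ for all $\rho$, \eqref{eq:linear} and \eqref{eq:found} give $\Bbar_T\ge m_b^2\log2/(2T)=\Omega(T)$. Actions played in stage $b$ have variance at most $\sum_{b'\le b}m_{b'}^2\le2m_b^2$, so $V_T=O(T^2)$. \qed

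\section{Proofs for Section~\ref{sec:size}}
\label{app:size}

\subsection{A compression lemma}

\begin{lemma}
\label{lem:compress}
Let the $\theta_i$ be independent and let $A$ be a random finite set. Put $p_i=\P(i\in A)$, and suppose $\P(i\in A\mid\theta_i)\le q_i$ almost surely. There is a random set $A'$ with the same law as $A$ such that $(\theta_i,\one\{i\in A'\})$ has the law of $(\theta_i,\one\{i\in A\})$ for every $i$, and
\[
\I(\theta;A')\le\sum_ip_i\log\frac{eq_i}{p_i}.
\]
\end{lemma}

\begin{proof}
\emph{The finite case.}
Suppose there are finitely many components, each with finite support. Suppose also that $\P(A=a\mid\theta)>0$ for all $a$ and $\theta$ in their supports. Minimize $\I(\theta;A')$ over conditional laws with the stated marginals. The constraints are linear. The law of $A'$ is fixed, so this amounts to maximizing $\mathbb H(A'\mid\theta)$.

A strictly positive feasible point exists, and $-x\log x$ has infinite slope at $0$. The optimizer is therefore strictly positive, and Lagrange multipliers give positive weights with
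\begin{equation}
\label{eq:logit}
\P(A'=a\mid\theta)=\frac{w_a\prod_{i\in a}u_i(\theta_i)}{\sum_bw_b\prod_{i\in b}u_i(\theta_i)} .
\end{equation}
Let $X_i=\one\{i\in A'\}$, and let $\theta_{-i}$ denote the components other than $i$. By \eqref{eq:logit}, $A'$ is independent of $\theta_i$ given $(X_i,\theta_{-i})$. The chain rule and the independence of the components give
\begin{equation}
\label{eq:tensor}
\I(\theta;A')=\sum_i\I(\theta_i;A',\theta_{<i})
\le\sum_i\I(\theta_i;A',\theta_{-i})
=\sum_i\I(\theta_i;X_i\mid\theta_{-i}).
\end{equation}

Fix $i$. Put $g=\P(X_i=1\mid\theta)$ and $\bar g=\E[g\mid\theta_{-i}]$. By \eqref{eq:logit}, $g$ is nondecreasing in $u_i(\theta_i)$. A single value $z$ that maximizes $u_i$ therefore maximizes $g$ for every $\theta_{-i}$. Let $g^*$ be $g$ evaluated at $\theta_i=z$. Then $g\le g^*$, and
\[
\E\bar g=p_i,\qquad \E g^*=\P(i\in A\mid\theta_i=z)\le q_i .
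\]
Using the log-sum inequality and $(1-x)\log\frac1{1-x}\le x$, we obtain
\begin{align*}
\I(\theta_i;X_i\mid\theta_{-i})
&=\E\Bigl[g\log\frac g{\bar g}+(1-g)\log\frac{1-g}{1-\bar g}\Bigr]\\
&\le\E\Bigl[\bar g\log\frac{g^*}{\bar g}\Bigr]+\E\Bigl[(1-\bar g)\log\frac1{1-\bar g}\Bigr]
\le p_i\log\frac{q_i}{p_i}+p_i .
\end{align*}
With \eqref{eq:tensor}, this proves the finite case.

\emph{The general case.}
Fix a refining sequence of finite partitions of $\R$ that generates the Borel sets. At level $m$, quantize $\theta_1,\dots,\theta_m$ by the $m$th partition. Let $A^m=A$ if $A\subseteq\{1,\dots,m\}$, and let $A^m=\emptyset$ otherwise. With probability $1/m$, replace $A^m$ by an independent copy of itself.

The finite case now applies with the same $q_i$ and with inclusion probabilities at most $p_i$. The function $p\log(eq/p)$ is increasing on $[0,q]$. We thus obtain conditional laws $\psi^m_a(\theta)$ whose information is at most the claimed bound.

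Pass to a subsequence along which $\psi^m_a$ converges weakly in $L^2$ to some $\psi_a$, for each of the countably many finite sets $a$. Then $\psi_a\ge0$, $\sum_a\psi_a\le1$, and $\E\psi_a=\P(A=a)$. So $\sum_a\psi_a=1$ almost surely, and $\psi$ defines a random set $A'$ with the law of $A$.

For nonempty $a$ we have $\E\psi^m_a\le\P(A=a)$. For every cell $C$ of one of the partitions, dominated convergence over $a$ gives
\[
\P(i\in A',\ \theta_i\in C)=\lim_m\sum_{a\ni i}\E\bigl[\psi^m_a\one\{\theta_i\in C\}\bigr]=\P(i\in A,\ \theta_i\in C).
\]
This identifies the required marginals. Finally,
\[
\I(\theta;A')=\sum_a\bigl(\E[\psi_a\log\psi_a]-\E[\psi_a]\log\E[\psi_a]\bigr).
\]
Each summand is nonnegative. Its first term is convex and norm-continuous on $[0,1]$-valued functions, hence weakly lower semicontinuous, and its second term is weakly continuous. Fatou's lemma completes the proof.
\end{proof}

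\subsection{Proof of Theorem~\ref{thm:size}}

Fix $t$. Let $Q=A_0\cup\dots\cup A_t$ and $q_i=\P(i\in Q)$. Under local noise the history does not depend on $\theta_i$ until $i$ has been played, so $\{i\in Q\}$ is independent of $\theta_i$. Hence
\[
\P(i\in A_t\mid\theta_i)\le q_i,\qquad \sum_iq_i\le k_0+\dots+k_t .
\]
Apply Lemma~\ref{lem:compress} to $A_t$. The set $A'$ lies in $\A$ almost surely. It has the same expected reward as $A_t$, because the absolutely convergent expression
\[
\E\rbar_\theta(A')=\E\mu_{A'}+\sum_i\E\bigl[\theta_i\one\{i\in A'\}\bigr]
\]
depends only on the preserved marginals. Since $\sum_ip_i=k_t$, the log-sum inequality gives the first bound. For $t<T$ that bound is at most $k_t\log(eT\overline k_T/k_t)$. The function $x\mapsto x\log(eT\overline k_T/x)$ is concave, so averaging over $t$ gives the second bound. \qed

\subsection{Proof of Theorem~\ref{thm:tight}}

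Put $m_b=\lceil\log_2(b+1)\rceil$, and partition the components into blocks of sizes $2^{m_b}\le2(b+1)$. In block $b$ let $\theta_i=m_b\xi_i-1$, with independent $\xi_i\sim\mathrm{Bernoulli}(2^{-m_b})$. Take zero offsets. As before, \eqref{eq:linear} holds.

In stage $b$ the agent applies Lemma~\ref{lem:search} to the initial segments of block $b$ and obtains a component $\hat\imath_b$. It then plays $\{\hat\imath_1,\dots,\hat\imath_b\}$ for $m_b$ rounds. Inequality \eqref{eq:found} holds for all but finitely many blocks, so this action has expected reward $\Omega(b\log b)$.

Stage $b$ lasts $2m_b+1$ rounds and occurs at times $t=\Theta(b\log b)$. Its actions therefore have size $O(b)=O(t/\log t)$. At least a third of its rounds have expected reward $\Omega(t)$, so \eqref{eq:linear} gives $\Bbar_T=\Omega(T)$. \qed

\end{document}
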